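# The Price of Dropping Ellipticity When Determining the Dimensionality in Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

Tests that use slice covariance matrices to count the linear combinations in a regression need assumptions, such as elliptical symmetry, that go beyond Li's linearity condition. We determine how much power must be given up, at elliptical distributions themselves, if the level is to hold uniformly under Li's condition. Under the null hypothesis the $p$ predictors have a bounded density, and the slice probabilities are functions, of Hölder smoothness $s$, of $m$ linear combinations. The alternatives have regular elliptical predictors and are separated from the null through their trimmed first and second slice moments. For fixed slices and fixed $p\ge m+3$, the smallest separation detectable from $N$ observations has exact order $N^{-1/2}$ if $m<4s$ and $(N^{-2}\log N)^{s/m}$ if $m>4s$. If $m=4s$, the order is $N^{-1/2}(\log N)^{1/2}$ for integer $s$ and $N^{-1/2}\log N$ otherwise. These orders are attained by a test that does not need Li's condition at all.

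KEY WORDS: Detection boundary; Elliptically symmetric distribution; General regression model; Linearity condition; Minimax lower bound.

## 1. INTRODUCTION

Consider a response $y$ and a $p$-dimensional predictor $x$ related by

$$y=F(\beta_1'x,\ldots,\beta_k'x,\varepsilon),\tag{1}$$

where $F$ is unknown and $\varepsilon$ is independent of $x$. Li (1991) showed that the means of $x$ within slices of $y$ carry information about the span of the $\beta$'s, provided that $E(x\mid\beta_1'x,\ldots,\beta_k'x)$ is linear. We call this Li's condition. The slice means can miss directions in which the regression is symmetric, and Cook and Weisberg (1991) used slice covariance matrices to find such directions.

Schott (1994) constructed tests of dimensionality from both sets of moments. He regarded validity under Li's condition as the ideal, but restricted his theory to elliptically symmetric $x$. For first moments the restriction was removed by Velilla (1998) and Bura and Cook (2001). Cook and Li (2004) also use second moments under Li's condition, but only to generate further directions from a nonzero least squares vector. The rank of a second-moment matrix can be tested in great generality (Bura and Yang 2011). Without a condition on the conditional covariance of $x$, however, that rank need not be a lower bound for $k$.

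Our purpose is to find how close any procedure can come to Schott's ideal. We require a test of $k\le m$ to keep its level under Li's condition, over links of a given smoothness $s$. We ask for power only in Schott's setting of elliptical predictors. Under the regularity conditions of Section 2, the $N^{-1/2}$ rate that is available under ellipticity survives if and only if $s>m/4$. We obtain the best rate, with its logarithmic factor, for every $s>0$ and $1\le m\le p-3$. For Lipschitz links the $N^{-1/2}$ rate can be kept when testing for one, two, or three dimensions, but not for four or more.

The closest earlier results concern problems in which the conditioning variable is given. Shah and Peters (2020) proved that conditional independence cannot be tested without restrictions on the null. Neykov, Balakrishnan, and Wasserman (2021) found minimax rates under smoothness assumptions, for separation in total variation. Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) showed that root-$N$ inference on an expected conditional covariance requires the smoothness indices of the two regressions to sum to at least $m/2$. Only one of our two regressions is smooth, so their result would suggest the threshold $s=m/2$. The threshold here is half as large because power is needed only at elliptical distributions. The exponent $2s/m$ and the change of regime at $s=m/4$ have counterparts in variance estimation (Cai, Levine, and Wang 2009) and in two-sample testing under weak norms (Tang and Yang 2023).

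None of these results treats the dimension hypothesis, in which the conditioning directions are unknown and the null distributions must satisfy Li's condition exactly. We solve that problem and also the one with specified directions, so that the cost of not knowing the directions can be read off. For the cost of an unknown orientation in pointwise estimation, see Serdyukova (2026).

Several devices are borrowed. Mixing over random signs is standard (Ingster and Suslina 2003), and perturbing two regressions with the same signs follows Robins et al. (2009). The stopping rule used for integer $s$ adapts an idea of Ajtai, Komlós, and Tusnády (1984). Checking the bias of a simple statistic with a second-order $U$ statistic is in the spirit of Liu, Mukherjee, and Robins (2020).

## 2. MOMENT DISCREPANCIES AND NULL HYPOTHESES

Fix integers $m\ge1$, $p\ge m+3$, and $h\ge2$, and positive numbers $s$, $L$, $R$, and $K$. The $h$ slices are chosen in advance, and from now on $y\in\{1,\ldots,h\}$ is the slice label. We observe $N$ independent copies of $(x,y)$. We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $e_1,\ldots,e_p$ for the coordinate vectors.

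Two problems will be treated together. In the *dimension problem*, $\mathcal B$ is the set of all $p\times m$ matrices with orthonormal columns. In the *subspace problem*, $\mathcal B$ contains only $(e_1,\ldots,e_m)$.

Call $f$ *regular* if it is a positive, continuously differentiable, spherically symmetric density with identity covariance matrix and

$$f(z)\le K(1+|z|)^{-p-5},\qquad \int(1+|z|^2)\,|\nabla f^{1/2}(z)|^2\,dz\le K.\tag{2}$$

We take $K\ge1$ large enough that the normal density is regular. For large $K$, so are the standardized $t$ densities with 5 and 10 degrees of freedom used in Schott's simulations. By (2), every orthogonal projection of $f$ has a bounded density.

Let $\mathcal E$ be the set of distributions of $(x,y)$ for which $z=\Sigma^{-1/2}(x-\mu)$ has a regular density, for some $\mu$ and some $\Sigma$ with latent roots in $[K^{-1},K]$. The distribution of $y$ given $x$ is unrestricted.

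For an orthogonal projection $\Pi$ of rank $m$, define

$$a_\Pi(z)=1\{|z|\le R\}\left((I-\Pi)z,\;\; zz'-\Pi zz'\Pi-\frac{|(I-\Pi)z|^2}{p-m}(I-\Pi)\right),$$

regarded as a single vector. If $z$ is spherical, then given $\Pi z$ and $|z|$, the vector $(I-\Pi)z$ is uniform on a sphere. Consequently,

$$E\{a_\Pi(z)\mid \Pi z\}=0.\tag{3}$$

For $P\in\mathcal E$ and $B\in\mathcal B$, let $\Pi$ project onto the columns of $\Sigma^{1/2}B$, and put

$$D(P,B)^2=\sum_{i=1}^h\big|E\,1\{y=i\}a_\Pi(z)\big|^2,\qquad D(P)=\min_{B\in\mathcal B}D(P,B).\tag{4}$$

Without the trimming at radius $R$, the equation $D(P,B)=0$ would be exactly equations (2) and (3) of Schott (1994). By (3), $D(P,B)=0$ whenever $y$ depends on $x$ only through $B'x$. In the dimension problem, therefore, $D(P)>0$ implies $k>m$.

Let $r$ be the largest integer strictly less than $s$. For a function $\psi$ on $\mathbb R^m$, let $[\psi]_s$ be the smallest constant with which all its partial derivatives of order $r$ are Hölder continuous with exponent $s-r$. Thus $[\psi]_1$ is the Lipschitz constant. Each of our null hypotheses states that

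$$\Pr(y=i\mid x)=\psi_i(B'x),\qquad i=1,\ldots,h,\tag{5}$$

for some $B\in\mathcal B$ and some functions $\psi_i:\mathbb R^m\to[0,1]$. The hypotheses differ in what else they assume.

- $H_{\rm ell}$: the distribution belongs to $\mathcal E$. No smoothness is assumed of the $\psi_i$.
- $H_{\rm all}$: $x$ has a density bounded by $3K$, and $[\psi_i]_s\le L$ for every $i$.
- $H_{\rm Li}$: the conditions of $H_{\rm all}$ hold, and $E(x\mid B'x)$ exists and is an affine function of $B'x$.

A test, possibly randomized, has level $\alpha$ on $H$ if its rejection probability is at most $\alpha$ at every member of $H$. The *detection boundary* $\delta_N(H)$ is the infimum of those $\delta$ for which some test of level $\alpha$ on $H$ has power at least $1-\alpha$ at every $P\in\mathcal E$ with $D(P)\ge\delta$.

## 3. DETERMINING THE DETECTION BOUNDARY

Let $\lambda=\log N$ in the dimension problem with $m\ge4s$, and let $\lambda=1$ in all other cases. Define

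$$\rho_N=\begin{cases}N^{-1/2},&m<4s,\\ N^{-1/2}\lambda^{1/4}(\log N)^{1/4},&m=4s,\ s\text{ an integer},\\ N^{-1/2}\lambda^{1/4}(\log N)^{3/4},&m=4s,\ s\text{ not an integer},\\ (\lambda/N^2)^{s/m},&m>4s.\end{cases}$$

We also write $\kappa=m/4-s$ and let $J$ be the largest integer with $2^{Jm}\le N^2/\lambda$.

We begin with the lower bound, which holds even for tests that know the alternative completely. Let $f$ be regular. Let $g$ be a measurable function of $x_1,\ldots,x_{m+1}$ that is even in each argument and satisfies $|g|\le1$. Let $\pi_1,\ldots,\pi_h$ be functions of $x_1,\ldots,x_m$ that sum to 1 and satisfy $\pi_i\ge1/(2h)$ and $[\pi_i]_s\le L/2$. In the dimension problem we require that the $\pi_i$ not involve $x_m$. Put $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_i=0$ for $i>2$. For small $\delta$, define $P_\delta\in\mathcal E$ by

$$x\sim f,\qquad \Pr(y=i\mid x)=\pi_i(x)+\delta\sigma_i\,g(x).\tag{6}$$

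**Theorem 1.** For every $\epsilon>0$ there is a $c>0$ such that, for all large $N$ and all $0\le\delta\le c\rho_N$, every test of level $\alpha$ on $H_{\rm Li}$ has power at most $\alpha+\epsilon$ at $P_\delta$.

In the null distributions that imitate $P_\delta$, the link oscillates slightly as a function of $u=B'x$. The conditional distribution of the remaining predictors oscillates in step with it. That conditional distribution stays symmetric, so Li's condition holds exactly, and the density of $x$ stays between $f/3$ and $3f$. Each oscillation is too fine to be seen in the sample, but their product averages to the term $\delta\sigma_ig$ in (6).

This suggests how the bound can be attained. Before trusting a large sample value of (4), we should check that the conditional mean in (3) does not oscillate along any candidate projection.

Let $n=\lfloor\gamma N\rfloor$, where $0<\gamma\le1/2$. Compute the sample mean $\hat\mu$ and sample covariance matrix from $N-n$ observations, and obtain $\hat\Sigma$ by truncating the latent roots to $[K^{-1},K]$. For the other $n$ observations put $z_j=\hat\Sigma^{-1/2}(x_j-\hat\mu)$. For a $p\times m$ matrix $\Gamma$ with orthonormal columns, write $a_\Gamma$ for $a_{\Gamma\Gamma'}$ and set

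$$\hat D(\Gamma)^2=\sum_{i=1}^h\Big|n^{-1}\sum_{j=1}^n1\{y_j=i\}a_\Gamma(z_j)\Big|^2.$$

Let $\{\Psi_{lt}\}$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^m)$, with more than $s+1$ continuous derivatives and vanishing moments (Meyer 1992). Here $l\ge0$ is the level, and level 0 includes the scaling functions. Put $\Phi_l(u,\tilde u)=\sum_t\Psi_{lt}(u)\Psi_{lt}(\tilde u)$ and $w=s+m/4$. The check is based on

$$U(\Gamma)=\frac1{n(n-1)}\sum_{j\ne j'}a_\Gamma(z_j)'a_\Gamma(z_{j'})\sum_{l=0}^J2^{-lw}\Phi_l(\Gamma'z_j,\Gamma'z_{j'}),$$

which does not involve the responses. Finally, let

$$V=\sum_{l=0}^J2^{2l\kappa},\qquad v_N=\frac{(\lambda V)^{1/2}}{N},\qquad \Gamma_B=\hat\Sigma^{1/2}B(B'\hat\Sigma B)^{-1/2}.$$

We reject when

$$\min_{B\in\mathcal B}\hat D(\Gamma_B)>C_2\,\rho_N\quad\text{and}\quad\max_{B\in\mathcal B}U(\Gamma_B)\le C_1v_N.\tag{7}$$

**Theorem 2.** Let $0<\alpha<1$. There are constants $\gamma,C_1,C_2,C_3,N_0$, depending only on $\alpha,p,m,h,s,L,R,K$, such that the following statements hold for $N\ge N_0$.

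(a) Test (7) has level $\alpha$ on $H_{\rm all}$. Its power is at least $1-\alpha$ at every $P\in\mathcal E$ with $D(P)\ge C_3\rho_N$.

(b) The test that rejects when $\min_B\hat D(\Gamma_B)>C_2N^{-1/2}$ has level $\alpha$ on $H_{\rm ell}$. Its power is at least $1-\alpha$ at every $P\in\mathcal E$ with $D(P)\ge C_3N^{-1/2}$.

The two theorems determine all three boundaries. Here $\asymp$ means that the ratio stays between positive constants for large $N$.

**Corollary 1.** If $0<\alpha<1/2$, then in both problems

$$\delta_N(H_{\rm ell})\asymp N^{-1/2},\qquad \delta_N(H_{\rm Li})\asymp\delta_N(H_{\rm all})\asymp\rho_N.$$

## 4. COMPARISON OF THE BOUNDARIES

Table 1 displays the orders in Corollary 1.

*Table 1. Exact Orders of the Detection Boundary*

| Case | $H_{\rm ell}$, either problem | $H_{\rm Li}$ or $H_{\rm all}$, subspace problem | $H_{\rm Li}$ or $H_{\rm all}$, dimension problem |
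|---|---|---|---|
| $m<4s$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $m=4s$, integer $s$ | $N^{-1/2}$ | $N^{-1/2}(\log N)^{1/4}$ | $N^{-1/2}(\log N)^{1/2}$ |
| $m=4s$, noninteger $s$ | $N^{-1/2}$ | $N^{-1/2}(\log N)^{3/4}$ | $N^{-1/2}\log N$ |
| $m>4s$ | $N^{-1/2}$ | $N^{-2s/m}$ | $N^{-2s/m}(\log N)^{s/m}$ |

Li's condition has no effect on the order of the boundary. In terms of rates, ellipticity can be replaced by any link smoothness exceeding $m/4$, and by nothing less. For example, with a Lipschitz link and $m\ge5$, a discrepancy $\delta$ can be detected from order $\delta^{-2}$ observations if ellipticity is trusted. If only Li's condition is trusted, order $\delta^{-m/2}\{\log(1/\delta)\}^{1/2}$ observations are necessary and sufficient.

Schott observed that his tests become conservative when some of the first $m$ directions are weak. The loss of the $N^{-1/2}$ rate found here does not depend on such weakness. The null of the subspace problem is contained in that of the dimension problem, so the subspace version of Theorem 1 also applies to every test of dimension. In that version the $\pi_i$ may depend on all of $x_1,\ldots,x_m$ in a way that does not change with $N$. The resulting lower bound is still of larger order than $N^{-1/2}$ whenever $m\ge4s$.

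These results concern orders of magnitude for fixed $p$, and a level that holds uniformly rather than pointwise. Test (7) is meant to establish attainability. It requires $s$ and $L$ to be known and involves a search over $\mathcal B$, and its constants have not been calibrated. We make no claim about its power at nonelliptical alternatives.

## APPENDIX: PROOFS

Throughout, $N$ is large, and $C$ denotes a constant that may change from line to line but does not depend on $N$.

### A.1 Proof of Theorem 1

The distribution $P_0$ belongs to both $H_{\rm Li}$ and $H_{\rm ell}$, and the chi-squared divergence of $P_\delta$ from $P_0$ is at most $4h\delta^2$. For $\delta\le cN^{-1/2}$, the total variation distance between the two samples is therefore at most $(e^{4hc^2}-1)^{1/2}$. This proves the theorem for $m<4s$. Assume from now on that $m\ge4s$.

*Two random functions.* Let $l_0=J$ if $m>4s$ and $l_0=\lceil3J/4\rceil$ if $m=4s$. In this section, sums over levels run from $l_0$ to $J$. Their number, $T=J-l_0+1$, is 1 in the first case and of order $\log N$ in the second.

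Choose an infinitely differentiable $\varphi$, supported in $[-1,1]^m$, with $\sum_{t\in\mathbb Z^m}\varphi^2(u-t)=1$. Then $\varphi_{lt}(u)=\varphi(2^lu-t)$ is supported in the cube $A_{lt}=2^{-l}(t+[-1,1]^m)$. Let the $\omega_{lt}$ be independent symmetric signs. For a small constant $\eta>0$, on which no $C$ will depend, put

$$\varepsilon_l=\eta(\lambda/T)^{1/4}N^{-1/2}2^{lm/4},\qquad \xi=\sum_{l,t}\varepsilon_l\,\omega_{lt}\varphi_{lt}.$$

Because $\varepsilon_J\le\eta$, we have $|\xi|\le C\eta\le1/2$.

Except when $m=4s$ with $s$ an integer, let

$$\psi=b\sum_{l,t}2^{-ls}\omega_{lt}\varphi_{lt}.$$

Over a distance $d$, a derivative of $\psi$ of order $r$ changes by at most $Cb\sum_l2^{-l(s-r)}\min(1,2^ld)$. This is at most $Cbd^{s-r}$ if there is only one level or if $s-r<1$. Hence $[\psi]_s\le L/2$ for a small constant $b$.

When $m=4s$ and $s$ is an integer, we instead take $\psi=\psi^{(J)}$, where $\psi^{(l_0-1)}=0$ and

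$$\psi^{(l)}=\psi^{(l-1)}+bT^{-1/2}2^{-ls}\sum_t\frac{\chi_{lt}}{E\chi_{lt}}\,\omega_{lt}\varphi_{lt}.$$

Here $\chi_{lt}$ is the indicator that $|\nabla^s\psi^{(l-1)}|\le L/4$ throughout $A_{lt}$, and $\nabla^s$ is the array of derivatives of order $s$.

We claim that $E\chi_{lt}\ge1/2$ if $b$ is a small enough constant. Suppose this holds below level $l$. Each $\chi$ depends only on signs of lower levels, so the terms of $\psi^{(l-1)}$ are uncorrelated. Thus $E|\nabla^s\psi^{(l-1)}|^2\le Cb^2$ at the center of $A_{lt}$. The oscillation of $\nabla^s\psi^{(l-1)}$ over that cube is at most $Cb\sum_{l'<l}2^{l'-l}\le Cb$. Chebyshev's inequality now proves the claim at level $l$.

At any point, a step of the recursion alters $\nabla^s\psi^{(l-1)}$ only if its norm there is at most $L/4$, and then alters it by at most $Cb$. Hence $|\nabla^s\psi|\le L/4+Cb\le L/2$, and again $[\psi]_s\le L/2$.

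In all cases $|\psi|\le C2^{-l_0s}$ and $E\xi(u)=E\psi(u)=0$. Each sign is independent of the other signs and of its own $\chi$. It follows that $E\xi(u)\psi(u)$ does not depend on $u$. It equals

$$b\sum_l\varepsilon_l2^{-ls}=b\eta(\lambda/T)^{1/4}N^{-1/2}\sum_l2^{l\kappa},$$

with an extra factor $T^{-1/2}$ in the recursive construction. In each case this is at least $c\rho_N$ for some $c=c(\eta)>0$. After multiplying $\psi$ by a number in $[0,1]$, we may assume that $E\xi(u)\psi(u)=\delta$ for all $u$.

*The null distributions.* In the subspace problem let $B=(e_1,\ldots,e_m)$. In the dimension problem let

$$B=(e_1,\ldots,e_{m-1},\ e_{m+2}\cos\theta+e_{m+3}\sin\theta),$$

where $\theta$ is uniform on $[0,1]$ and independent of the signs. In either case the $\pi_i$ are functions of $u=B'x$. With respect to $f(x)\,dx$ times counting measure, $P_\delta$ has density $q_0(x,i)=\pi_i+\delta\sigma_ig\ge1/(4h)$. Define

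$$q(x,i)=\{1+\xi(u)g(x)\}\{\pi_i+\sigma_i\psi(u)\}.$$

Its integral lies in $[1/2,3/2]$. Let $Q$ be the distribution obtained by normalizing it.

Under $Q$, (5) holds with $\psi_i=\pi_i+\sigma_i\psi$, which takes values in $[0,1]$ and has $[\psi_i]_s\le L$. The density of $x$ lies between $f/3$ and $3f$. It is invariant under the reflection $2BB'-I$, because $f$, $u$, and $g$ are. Therefore $E(x\mid B'x)=BB'x$, and $Q\in H_{\rm Li}$ for every realization.

*Reduction to a second moment.* Consider Poisson processes with intensities $2Nq_0$ and $2Nq$. Apply the given test to $N$ points chosen at random from the process, and accept if there are fewer than $N$. Under $2Nq$ the rejection probability is at most $\alpha$. Under $2Nq_0$ it is at least the power at $P_\delta$ minus $2/N$, by Chebyshev's inequality.

Let $\Lambda_q$ be the likelihood ratio of the two processes. Under $2Nq_0$, the product $\Lambda_q\Lambda_{\tilde q}$ has mean $\exp\langle q-q_0,\tilde q-q_0\rangle$, where

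$$\langle X,\tilde X\rangle=2N\sum_i\int\frac{X(x,i)\tilde X(x,i)}{q_0(x,i)}f(x)\,dx.$$

Averaging over $q$ and using the Cauchy–Schwarz inequality, we obtain

$$\text{power}\le\alpha+2/N+(S-1)^{1/2},\qquad S=E\exp\langle q-q_0,\tilde q-q_0\rangle.\tag{A.1}$$

Here $\tilde q$ is an independent copy of $q$, with its own $\tilde\theta$ and $\tilde B$.

*Local pieces.* Condition on $B$ and $\tilde B$, and write

$$q-q_0=\xi g\pi_i+\sigma_i\{\psi+g(\xi\psi-\delta)\}.$$

The first term is the sum of the independent, mean-zero pieces $\varepsilon_l\omega_{lt}\varphi_{lt}g\pi_i$. Split the second term into its restrictions to the cells $u\in2^{-l_0}(t+[0,1)^m)$. These pieces also have mean zero, and they are bounded by $C2^{-l_0s}$.

This bound is less than $\varepsilon_{l_0}$ for large $N$. If $m>4s$, that is because $\varepsilon_{l_0}\ge2^{-m/4}\eta$. If $m=4s$, it is because $\varepsilon_{l_0}2^{l_0s}$ has order $N^{1/4}$ up to logarithmic factors. We may therefore treat these pieces as a second copy of level $l_0$. Every piece with index $(l,t)$ is then bounded by $C\varepsilon_l$ and vanishes unless $u\in A_{lt}$.

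The values $\xi(u)$ and $\psi(u)$ involve only signs whose cubes lie within distance $\sum_l2^{1-l}\le4\cdot2^{-l_0}$ of $u$ in the maximum norm. For the recursive construction this holds because dependence passes along chains of intersecting cubes with strictly decreasing levels. Thus pieces of the second term whose indices $t$ are congruent modulo 10 are mutually independent. All the pieces fall into $10^m+1$ classes, each consisting of independent pieces.

The inner product of piece $(l,t)$ of $q-q_0$ with piece $(l',t')$ of $\tilde q-q_0$ is bounded in absolute value by

$$G_{lt,l't'}=CN\varepsilon_l\varepsilon_{l'}\,p_{lt,l't'},\qquad p_{lt,l't'}=\Pr(B'x\in A_{lt},\ \tilde B'x\in A_{l't'}),\quad x\sim f.$$

For fixed $l$ and $l'$, the array $p_{lt,l't'}$ has row sums at most $C2^{-lm}$, column sums at most $C2^{-l'm}$, and total at most $C$. Applying Schur's test to each block gives

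$$\|G\|\le C\eta^2\lambda^{1/2}\sum_{l,l'}2^{-(l+l')m/4}\to0.$$

Lemma 1 of Section A.3 therefore yields $S\le E\exp(C|G|^2)$.

For $l\le l'$ we have $p_{lt,l't'}\le C2^{-l'm}$, and so $\sum_{t,t'}p_{lt,l't'}^2\le C2^{-l'm}$. The case $l>l'$ is symmetric. Hence

$$|G|^2\le C\eta^4(\lambda/T)\sum_{l\le l'}2^{-(l'-l)m/2}\le C\eta^4\lambda.\tag{A.2}$$

In the subspace problem this gives $S\le\exp(C\eta^4)$. Taking $\eta$ small in (A.1) finishes that case.

*Averaging over the direction.* In the dimension problem, let $x_*$ be the coordinate of $x$ in the plane of $e_{m+2}$ and $e_{m+3}$ that is perpendicular to the last column of $\tilde B$. Given $\tilde B'x$, the event $B'x\in A_{lt}$ confines $x_*$ to an interval of length at most $C2^{-l}/|\theta-\tilde\theta|$. The vector $(\tilde B'x,x_*)$ has a bounded density. So if $|\theta-\tilde\theta|>2^{-l_0/2}$, the bound on $p_{lt,l't'}$, and with it (A.2), improves by the factor $C2^{-l_0/2}$.

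The complementary event has probability at most $2\cdot2^{-l_0/2}$. Since $\lambda=\log N$ and $2^{l_0}\ge N^{1/m}$,

$$S\le2N^{C\eta^4-1/(2m)}+\exp\{C\eta^4N^{-1/(2m)}\log N\}.$$

For small $\eta$ the right side tends to 1, and (A.1) completes the proof. ∎

### A.2 Proof of Theorem 2

The constants are chosen in the order $\gamma,C_1,C_2,C_3$. Except where noted, $C$ may depend on $\gamma$.

*Level on $H_{\rm all}$.* Condition on $\hat\mu$ and $\hat\Sigma$. Let $B$ satisfy (5), and put $\Gamma=\Gamma_B$ and $u=\Gamma'z_1$. The latent roots of $\hat\Sigma$ lie in $[K^{-1},K]$, so $z_1$ has a bounded density. For the same reason the slice probabilities are functions of $u$, again written $\psi_i$, with $[\psi_i]_s\le C$. Restricted to the event $|z_1|\le R$, the distribution of $u$ has a bounded density supported in the ball of radius $R$. At most $C2^{lm}$ wavelets of level $l$ meet this ball, and sums over $t$ below are restricted to them.

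Put $c_{lt}=E\,a_\Gamma(z_1)\Psi_{lt}(u)$. Then

$$\bar U=EU(\Gamma)=\sum_{l\le J}\sum_t2^{-lw}|c_{lt}|^2.$$

The conditional mean of the kernel of $U$ given $z_1$ is $a_\Gamma(z_1)'\sum_{l,t}2^{-lw}c_{lt}\Psi_{lt}(u)$. By orthonormality its second moment is at most $C\bar U$. Likewise, the second moment of the kernel itself is at most $C\sum_{l\le J}2^{l(m-2w)}=CV$. Hoeffding's variance formula gives

$$\operatorname{var}U(\Gamma)\le C(\bar U/N+V/N^2).\tag{A.3}$$

Suppose first that $\bar U\ge2C_1v_N$, where $C_1\ge1$. By (A.3) and Chebyshev's inequality, the second condition in (7) has probability at most $C/C_1$. This is at most $\alpha$ for large $C_1$.

Suppose instead that $\bar U<2C_1v_N$. We use three standard facts about the wavelet coefficients $\psi_{i,lt}$ of $\psi_i$ (Meyer 1992).

- They are bounded by $C2^{-l(s+m/2)}$.
- Truncating the expansion at level $J$ leaves a uniform error of at most $C2^{-Js}$.
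- If $s$ is an integer, then $\sum_{l,t}2^{2ls}\psi_{i,lt}^2\le C$.

The last is the wavelet characterization of the Sobolev norm of order $s$, applied to $\psi_i$ times a smooth cutoff that equals 1 on the supports of the wavelets concerned.

Thus $\sum_{l\le J}\sum_t2^{lw}\psi_{i,lt}^2\le CW$, where $W=1$ if $m=4s$ with $s$ an integer and $W=\sum_{l\le J}2^{l\kappa}$ otherwise. By the Cauchy–Schwarz inequality,

$$|E\,1\{y_1=i\}a_\Gamma(z_1)|=|E\,\psi_i(u)a_\Gamma(z_1)|\le C(W\bar U)^{1/2}+C2^{-Js}.$$

The right side is at most

$$CC_1^{1/2}\,W^{1/2}V^{1/4}\lambda^{1/4}N^{-1/2}+C(\lambda/N^2)^{s/m}.$$

In the four cases defining $\rho_N$, the factor $W^{1/2}V^{1/4}$ has order $1$, $J^{1/4}$, $J^{3/4}$, and $2^{J\kappa}$, respectively. In each case the display is at most $CC_1^{1/2}\rho_N$. Because $a_\Gamma$ is bounded, $E\hat D(\Gamma)\le CC_1^{1/2}\rho_N+CN^{-1/2}$. For large $C_2$, Markov's inequality shows that the first condition in (7) has probability at most $\alpha$. This establishes the level.

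*The check at elliptical distributions.* Let $P\in\mathcal E$ have standardized density $f$. Put $A=\Sigma^{-1/2}\hat\Sigma^{1/2}$, $d=\Sigma^{-1/2}(\hat\mu-\mu)$, and $\Delta=|A-I|+|d|$. Truncating the latent roots is a projection onto a convex set containing $\Sigma$, and (2) bounds the fourth moments. Hence $E\Delta^2\le C/N$, with $C$ free of $\gamma$.

Given $\hat\mu$ and $\hat\Sigma$, each $z_j$ has density $|\det A|\,f(Az+d)$. If $\Delta\le1/2$, differentiate the square root of this density along the segment from $(I,0)$ to $(A,d)$ and apply (2). This shows that its Hellinger distance from $f$ is at most $C\Delta$. For $\Delta>1/2$ the same bound is trivial.

The conditional distribution of $(z_1,\ldots,z_n)$ is thus within total variation distance $Cn^{1/2}\Delta$ of that of a sample from $f$. The expectation of this bound is at most $C\gamma^{1/2}$, with $C$ free of $\gamma$. Choose $\gamma$ to make it at most $\alpha/3$.

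For a sample from $f$, the second condition in (7) fails with probability at most $\alpha/3$ when $C_1$ and $N$ are large. In the subspace problem this follows from (A.3), since $\bar U=0$ by (3). In the dimension problem it is Lemma 2 of Section A.4. Under $P$, therefore, the second condition fails with probability at most $2\alpha/3$.

*The discrepancy at elliptical distributions.* Let $M(z)=(z,zz')1\{|z|\le R\}$. The exactly standardized version of $z_j$ is $Az_j+d$. For small $\Delta$, the sets $\{|z|\le R\}$ and $\{|Az+d|\le R\}$ differ by a set of volume at most $C\Delta$. Since the density of $z_j$ and the function $M$ are bounded, the conditional mean of $|M(z_j)-M(Az_j+d)|$ is at most $C\Delta$.

The projections onto $\hat\Sigma^{1/2}B$ and $\Sigma^{1/2}B$ also differ by at most $C\Delta$, uniformly in $B$. Finally, (4) is a Lipschitz function of the projection and of the finitely many moments $E\,1\{y=i\}M(z)$. It follows that

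$$E\max_{B\in\mathcal B}|\hat D(\Gamma_B)-D(P,B)|\le CN^{-1/2}.\tag{A.4}$$

If $D(P)\ge C_3\rho_N$ and $C_3$ is large, the first condition in (7) therefore fails with probability at most $\alpha/3$. This proves (a). Part (b) follows from (A.4), because $D(P)=0$ on $H_{\rm ell}$. ∎

### A.3 A Bound for Bilinear Forms

**Lemma 1.** Let $\{X_a\}$ and $\{\tilde X_b\}$ be countable families of bounded, mean-zero random elements of a Hilbert space, the two families being independent of each other. Suppose that each family splits into $M$ classes of mutually independent elements. Suppose also that $|\langle X_a,\tilde X_b\rangle|\le G_{ab}$ always, where $\sum G_{ab}<\infty$ and $\|G\|\le1/(8M^2)$. Then

$$E\exp\sum_{a,b}\langle X_a,\tilde X_b\rangle\le\exp(16M^4|G|^2).$$

*Proof.* By dominated convergence we may assume that the families are finite. By Hölder's inequality it suffices to prove the bound for one pair of classes, with the exponent on the left multiplied by $M^2$.

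By Jensen's inequality, the expectation does not decrease if we subtract independent copies $X_a^*$ and $\tilde X_b^*$. The differences are symmetric, so they may be multiplied by independent signs $\omega_a$ and $\tilde\omega_b$. Condition on the differences, and put $H_{ab}=M^2\langle X_a-X_a^*,\tilde X_b-\tilde X_b^*\rangle$. Then $|H_{ab}|\le4M^2G_{ab}$, so $\|H\|\le1/2$.

Because $\cosh t\le e^{t^2/2}$, replacing the signs by standard normal variables, one family at a time, cannot decrease the expectation. Hence

$$E\exp(\omega'H\tilde\omega)\le\det(I-H'H)^{-1/2}\le\exp|H|^2\le\exp(16M^4|G|^2).\qquad∎$$

### A.4 The Maximum of $U$

**Lemma 2.** Consider the dimension problem, and let $z_1,\ldots,z_n$ be a sample from a regular density. For every $\epsilon>0$ there is a $C_1$ such that $\Pr\{\max_\Gamma|U(\Gamma)|>C_1v_N\}\le\epsilon$ for all large $N$, uniformly over regular densities.

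*Proof.* The kernel $\Phi_l$ is bounded by $C2^{lm}$, and its gradient is bounded by $C2^{l(m+1)}$. It vanishes unless its arguments are within distance $c_02^{-l}$, for a constant $c_0$.

*The case $m<4s$.* We use the following consequence of Giné, Latała, and Zinn (2000, Theorem 3.3) and decoupling. If $H$ is bounded and symmetric and $EH(z,z_1)=0$ for every $z$, then for each $b\ge2$,

$$\Big(E\Big|\sum_{j\ne j'}H(z_j,z_{j'})\Big|^b\Big)^{1/b}\le C_b\Big[n\sup_z\{EH^2(z,z_1)\}^{1/2}+\sup|H|\Big].$$

Take $H$ to be the difference between the kernels $a_\Gamma(z)'a_\Gamma(\tilde z)\Phi_l(\Gamma'z,\Gamma'\tilde z)$ at $\Gamma$ and at $\tilde\Gamma$. It has conditional mean zero by (3). It is bounded by $C2^{lm}\min(1,2^l|\Gamma-\tilde\Gamma|)$, and for fixed $z$ it is nonzero with probability at most $C2^{-lm}$.

Since $2^{lm}\le N^2$ and $m/2-w=\kappa<0$, summing over levels gives

$$\{E|U(\Gamma)-U(\tilde\Gamma)|^b\}^{1/b}\le\frac{C}{N}\sum_{l}2^{l\kappa}\min(1,2^l|\Gamma-\tilde\Gamma|)\le\frac CN|\Gamma-\tilde\Gamma|^{\tau},$$

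where $\tau=\min(1,-\kappa/2)$. Fix $b>pm/\tau$ and chain along nets of mesh $2^{-i}$, which have at most $C2^{ipm}$ points. The $i$th link contributes at most $CN^{-1}2^{i(pm/b-\tau)}$ to the expected maximum, and these terms are summable. Together with (A.3) at a single $\Gamma$, this gives $E\max_\Gamma|U(\Gamma)|\le C/N\le Cv_N$. Markov's inequality finishes this case.

*The case $m\ge4s$.* Now $\lambda=\log N$, $w\le m/2$, and $V\ge\max(J,2^{2J\kappa})$. Fix $\Gamma$, and put $u_j=\Gamma'z_j$ and $\nu_l=N2^{-lm}$. Call an event negligible if its probability is at most $CN^{-7pm-1}$. Call $j\ne j'$ neighbors at level $l$ if $|u_j-u_{j'}|\le c_02^{-l}$.

Given $u_j$, its number of neighbors at level $l$ is binomial with mean at most $C\nu_l$. It therefore exceeds $d$ with probability at most $(C\nu_l/d)^d$. For a large constant $A$, define

$$d_l=\begin{cases}A(\nu_l+\log N),&\nu_l>N^{-1/2},\\ A,&\nu_l\le N^{-1/2}.\end{cases}$$

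Outside a negligible event, no point has more than $d_l$ neighbors at any level $l\le J$.

Next let $X_j$ be the number of level-$l$ neighbors of $j$ among $1,\ldots,j-1$, truncated at $d_l$. Its conditional mean given $u_1,\ldots,u_{j-1}$ is at most $C\nu_l$. Since $e^t\le1+2t$ on $[0,1]$,

$$E\exp\Big(\sum_jX_j/d_l\Big)\le\exp(CN\nu_l/d_l).$$

Outside a negligible event, the number of neighboring pairs at every level $l\le J$ is thus at most $C(N\nu_l+d_l\log N)$. This is at most $CN\nu_l$. Indeed, $N\nu_l\ge\log N$ for all $l\le J$, and $N\nu_l>N^{1/2}$ in the first case of the definition of $d_l$.

Let $G$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\sum_{l\le J}2^{-lw}\Phi_l(u_j,u_{j'})$. An entry is bounded by $C2^{l(m-w)}$, where $l\le J$ is the highest level at which the two points are neighbors. Outside the negligible events,

$$|G|^2\le C\sum_{l\le J}2^{2l(m-w)}N\nu_l=CN^2V.$$

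Bounding the operator norm by the largest absolute row sum, we also have

$$\|G\|\le C\sum_{l\le J}2^{l(m-w)}d_l\le C\{N+2^{J(m-w)}\}\le CN(V/\log N)^{1/2}.$$

For the middle inequality, note that the term $\log N$ occurs in $d_l$ only when $2^{lm}<N^{3/2}$, which is smaller than $2^{Jm}$ by a power of $N$. The last inequality uses $2^{J(m-w)}=2^{Jm/2}2^{J\kappa}$ and the lower bounds on $V$.

We now apply the Hanson–Wright inequality (Rudelson and Vershynin 2013). It states that if $\zeta$ has independent, mean-zero coordinates bounded by 1 and $G$ has zero diagonal, then

$$\Pr\{|\zeta'G\zeta|>C(|G|t^{1/2}+\|G\|t)\}\le2e^{-t},\qquad t>0.$$

Given $u_1,\ldots,u_n$, the vectors $a_\Gamma(z_j)$ are independent and bounded, and they have mean zero by (3). Apply the inequality to each of their finitely many components, with $t=(7pm+1)\log N$. We find that $|U(\Gamma)|\le Cv_N$ outside a negligible event.

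Finally, $U$ is Lipschitz in $\Gamma$ with constant at most $C(J+1)2^{J(m+1)}\le CN^5$. A union bound over a net of mesh $N^{-7}$, which has at most $CN^{7pm}$ points, completes the proof. ∎

### A.5 Proof of Corollary 1

The upper bounds follow from Theorem 2 and the inclusion $H_{\rm Li}\subset H_{\rm all}$. For the lower bounds, take $f$ normal, $\pi_i=1/h$, and

$$g(x)=\{(m+1)R\}^{-2}\sum_{j=1}^{m+1}j\,\min(x_j^2,R^2).$$

By spherical symmetry, $E\,x_1^41\{|x|\le R\}=3E\,x_1^2x_2^21\{|x|\le R\}>0$. Hence

$$E\,g(x)xx'1\{|x|\le R\}=c_1I+c_2\operatorname{diag}(1,\ldots,m+1,0,\ldots,0),\qquad c_2>0.$$

If $E\,g\,a_\Pi$ were zero, this matrix would have a latent root of multiplicity at least $p-m$, which it does not. By compactness, $\min_\Pi|E\,g\,a_\Pi|>0$.

Since $E\,1\{y=i\}a_\Pi=\delta\sigma_iE\,g\,a_\Pi$ under $P_\delta$, we have $D(P_\delta)\ge c_3\delta$ with $c_3>0$. Theorem 1 with $\epsilon<1-2\alpha$ now gives the lower bound for $H_{\rm Li}$, and hence for $H_{\rm all}$. The first paragraph of Section A.1 gives the lower bound for $H_{\rm ell}$. ∎
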